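# Variance Reduction Needs the Whole Matrix: The Memory–Sample Trade-off in Conflict-Free Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for multi-objective optimization (MOO) keep one gradient estimator per objective. With $K$ objectives and $d$ parameters, they carry a $d\times K$ matrix between iterations. We prove that this memory is necessary for conflict-free optimization, and we determine the cost of doing without it. The task is to find an $\epsilon$-Pareto stationary point that is connected to the initial point by a path on which no objective ever rises by more than $\delta$. With $\tilde O(Kd)$ bits, $\tilde O(\epsilon^{-3})$ samples suffice even for $\delta=0$. We show that every randomized algorithm with at most $cKd$ bits needs $\Omega(\epsilon^{-2}/(\delta+\epsilon^2))$ samples, even if it may query anywhere and only has to output the endpoint. For $\delta=0$ this is $\Omega(\epsilon^{-4})$, so the entire benefit of variance reduction is lost. For sums of $n$ terms, the cost likewise rises from $\tilde O(n+\sqrt n\,\epsilon^{-2})$ to $\Omega(n\epsilon^{-2})$. We also develop *DampVR-MGDA*, which carries $\tilde O(d+K)$ bits and attains the optimal small-memory sample complexity for every $\delta$, up to logarithms.

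## 1 Introduction

Multi-task learning is often posed as the stochastic MOO problem

$$\min_{x\in\mathbb R^d}F(x)=(f^1(x),\dots,f^K(x)),\qquad f^k(x)=\mathbb E_\xi f^k(x;\xi).$$

The appeal of the multiple-gradient descent algorithm (MGDA; Désidéri, 2012) is that it approaches Pareto stationarity without making any task worse along the way.

Its fastest stochastic variants use a great deal of memory. MOCO+ (Fernando et al., 2024) and ClipVR-MGDA (Anonymous, 2026) reach sample complexity $O(\epsilon^{-3})$ by tracking the whole Jacobian, which is as large as $K$ copies of the model. The authors of ClipVR-MGDA regard this matrix-valued estimator as essential, arguing that one weighted gradient is not enough when the weights change.

Pareto stationarity alone cannot justify that view. Running SPIDER (Fang et al., 2018) on $f^1$ gives the same rate with one estimator, although it may damage every other objective. If the matrix is needed, the reason must be conflict avoidance. This leads to our question.

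> *Can an algorithm avoid conflicts and achieve the variance-reduced rate without remembering a vector for each objective?*

### 1.1 Our Contributions

We answer this question in the negative and quantify the loss.

**Matrix-sized memory is necessary.** With at most $cKd$ bits, finding a Pareto stationary point that is reachable without conflict takes $\Omega(\epsilon^{-4})$ samples. No form of sketching, quantization or low-rank compression within this budget avoids the bound. The hard instances have smooth sample functions and additive Gaussian noise, and logarithmic dimension suffices.

**Revisiting data does not help.** Suppose the algorithm can freely choose among $n$ stored examples. Under the same memory limit, full-batch MGDA is optimal up to a constant factor.

**A tight trade-off.** If objectives may temporarily rise by $\delta$, the small-memory sample complexity is

$$\tilde\Theta\Big(\frac1{\epsilon^3}+\frac1{\epsilon^2(\delta+\epsilon^2)}\Big).$$

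Thus, up to logarithms, the matrix is needed for the optimal rate exactly when $\delta\ll\epsilon$. The upper bound uses a weight update whose squared movement is controlled on every dyadic time scale.

## 2 Related Works

**Multi-objective optimization.** Paths along which all objectives improve go back to Smale (1973). Stochastic conflict avoidance is studied by Chen et al. (2023), Zhang et al. (2024), and Huang and Chen (2026). FAMO (Liu et al., 2023) and PSMGD (Xu et al., 2024) reduce the overhead of gradient balancing, and Chayti et al. (2026) keep momentum only for a blended gradient. We know of no earlier memory lower bound for stochastic MOO.

**Variance reduction.** Arjevani et al. (2023) proved that the $\epsilon^{-3}$ rate of SPIDER is optimal with unrestricted memory. Our upper bounds use nested estimators as in Zhou et al. (2018) and Arora et al. (2023). They also use robust means (Catoni, 2012; Hsu and Sabato, 2016) and a weight floor in the spirit of Herbster and Warmuth (1998).

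**Memory lower bounds.** Memory–sample trade-offs are known for parity learning (Raz, 2016) and linear regression (Sharan et al., 2019). The closest work to ours is Marsden et al. (2022), strengthened by Blanchard et al. (2023) and Chen and Peng (2023). These papers treat nonsmooth convex minimization with exact gradients. We borrow their idea of forcing an algorithm to relearn a hidden random matrix many times. Our union bound over memory states follows Borodin and Cook (1982), and hiding a path in a narrow tube goes back to Hirsch et al. (1989). The new ingredient is a smooth landscape in which conflict avoidance forces the relearning, while gradient differences do not help.

## 3 Preliminaries on Memory-Limited Algorithms

Write $\nabla F(x)\in\mathbb R^{d\times K}$ for the matrix of objective gradients.

**Definition 1 (Oracle).** A *query* names two points $x,x'$. It returns the values and gradients of all $K$ functions $f^k(\cdot\,;\xi)$ at both points, for one sample $\xi$. In the *streaming* model, $\xi$ is a fresh independent sample. In the *finite-sum* model, $\xi$ is uniform on $n$ examples in the definition of $F$, and each query chooses its example.

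**Definition 2 ($M$-bit algorithm).** The *configuration* of an algorithm consists of an $M$-bit string and the number of queries made so far. In each round, the configuration determines either an output point or a nonempty finite batch of queries. After seeing the answers, the algorithm computes a new $M$-bit string. All these maps are arbitrary measurable functions. They may depend on the problem parameters, on the initial point $x_0$, and on an unlimited read-only random string.

Only the state carried between rounds is charged. Within a round, computation and workspace are free. This convention strengthens the lower bound.

## 4 Conflict-Free Optimization and Existing Algorithms

### 4.1 Problem Formulation

Let $\mathcal W$ be the probability simplex in $\mathbb R^K$, and let $\psi(x)=\min_{w\in\mathcal W}\|\nabla F(x)w\|$.

**Definition 3.** A point $x$ is *$\delta$-reachable* if some continuous path $\pi$ from $x_0$ to $x$ satisfies

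$$f^k(\pi(t'))\le f^k(\pi(t))+\delta\qquad\text{for all }k\text{ and all }t\le t'.$$

An *$(\epsilon,\delta)$-solution* is a $\delta$-reachable point with $\psi(x)\le\epsilon$.

The algorithm need not follow, output or know the path. For $\delta=\infty$ this is ordinary $\epsilon$-Pareto stationarity. For $\delta=0$ it is the guarantee of exact MGDA with step size at most $1/L$ on $L$-smooth objectives.

### 4.2 Existing Stochastic Algorithms

Table 1 compares streaming guarantees, with the smoothness, variance and initial gap held fixed.

**Table 1.** Memory, conflict tolerance and sample complexity.

| Method | State | Tolerance | Samples |
|---|---|---|---|
| SPIDER on $f^1$ | $O(d)$ reals | $\infty$ | $O(\epsilon^{-3})$ |
| MOCO+, ClipVR-MGDA | $O(Kd)$ reals | stated for $\infty$ | $O(\epsilon^{-3})$ for fixed $K$ |
| Matrix tracking (Theorem 2a) | $\tilde O(Kd)$ bits | $0$ | $\tilde O(\epsilon^{-3})$ |
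| **DampVR-MGDA (Theorem 2b)** | $\tilde O(d+K)$ bits | $\delta$ | $\tilde O(\epsilon^{-3}+\epsilon^{-2}/(\delta+\epsilon^2))$ |
| **Any algorithm (Theorem 1)** | $\le cKd$ bits | $\delta$ | $\Omega(\epsilon^{-2}/(\delta+\epsilon^2))$ |

## 5 Variance Reduction with Limited Memory

### 5.1 Algorithm Design

Algorithm 1 is written in units where $\epsilon=L=1$. It uses a temperature $\mu$ proportional to $\delta$ up to logarithms, and a fine grid $\mathcal S$ in the ball of radius $r=1/16$. The operation Trim raises very low coordinates and rounds. Appendix C specifies these objects and the estimators.

**Algorithm 1: DampVR-MGDA**

Initialize score registers $z^0=\dots=z^J=0\in\mathbb R^K$. For $t=0,\dots,T-1$:

1. Set $w_t=\operatorname{softmax}(z^0/\mu)$.
2. Update an estimate $v_t$ of $\nabla F(x_t)w_t$. Compute a coarse minibatch estimate $\hat A_t$ of $\nabla F(x_t)$.
3. Let $s_t$ minimize over $\mathcal S$ the function
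$$P_t(s)=\max_{w\in\mathcal W}\Big\{\langle v_t+\hat A_t(w-w_t),s\rangle-\tfrac\mu4\|w-w_t\|_1^2\Big\}.$$
If $P_t(s_t)\ge-13r^2$, return $x_t$. Otherwise set $x_{t+1}=x_t+s_t$.
4. Add to $z^0$ a fresh estimate $\hat g_t$ of $\nabla F(x_t)^\top s_t$. Discard $\hat A_t$.
5. Take the largest $j\in\{1,\dots,J\}$ such that $2^{j-1}$ divides $t+1$. Replace each of $z^0,\dots,z^j$ by Trim of their average.

Two features determine the cost.

- **Tracking one weighted gradient.** Correcting the estimator for a change of weights from $w$ to $w'$ costs about $\sigma^2\|w-w'\|_1^2/\epsilon^2$ samples.
- **Damping at every scale.** Step 5 mixes current scores with older ones. This lowers a convex potential in proportion to the squared change of weights, so the initial objective gap bounds the total cost of the corrections.

### 5.2 Technical Assumptions

The following hold for every $k$ and all $x,x'$. Sample gradients are unbiased.

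**Assumption 1.** $f^k(x_0)-\inf f^k\le\Delta$.

**Assumption 2 (streaming only).** $\mathbb E\|\nabla f^k(x;\xi)-\nabla f^k(x)\|^2\le\sigma^2$.

**Assumption 3.** $\mathbb E\|\nabla f^k(x;\xi)-\nabla f^k(x';\xi)\|^2\le L^2\|x-x'\|^2$.

Assumption 3 is the constant case of the mean-square generalized smoothness used for ClipVR-MGDA, so our lower bound applies to that class. Define

$$N=1+\frac{L\Delta}{\epsilon^2},\qquad V=1+\frac{\sigma^2}{\epsilon^2},\qquad H=\frac{\Delta}{\delta+\epsilon^2/L}.$$

Below, $c$ and $C$ are sufficiently small and sufficiently large absolute constants, and $\mathcal L=C\log^2(2dKNV)$.

### 5.3 Complexity Analysis

**Theorem 1 (Memory lower bound).** *Let $K\ge3$, $H\ge C$ and $M\le cKd$.*

*(a) In the streaming model, let $d\ge C\log(KHV)$. For every $M$-bit algorithm making at most $cHV$ queries, there is an instance on which it returns an $(\epsilon,\delta)$-solution with probability less than $1/2$.*

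*(b) In the finite-sum model, the same statement holds with $n$ in place of $V$.*

*The instances satisfy the assumptions above, and every sample function is $C^\infty$ and $L$-smooth.*

**Theorem 2 (Upper bounds).** *For $\theta\in(0,1)$, the following are achievable in the streaming model with probability at least $1-\theta$. Here $\tilde O$ hides powers of $\log(2KNV/\theta)$.*

*(a) An $(\epsilon,0)$-solution, using $Kd\mathcal L$ bits and $\tilde O(N\sqrt V+V)$ queries.*

*(b) An $(\epsilon,\delta)$-solution, using $(d+K)\mathcal L$ bits and $\tilde O(N\sqrt V+V+HV)$ queries.*

*In the finite-sum model, with $n$ in place of $V$, part (a) still holds. Moreover, $d\mathcal L$ bits and $O(nN)$ queries give an $(\epsilon,0)$-solution.*

Part (a) combines standard tools and is included to establish the separation.

We also use one known bound. For a single objective, $\epsilon\le c\min\{\sigma,L\Delta/\sigma\}$ and polynomially large dimension, randomized algorithms need $\Omega(L\Delta\sigma/\epsilon^3)$ two-point queries (Arjevani et al., 2023, Theorem 3). Their proof shows failure with probability at least $1/2$ below this budget. Taking $K$ equal objectives and combining this with Theorems 1 and 2 gives the full trade-off.

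**Corollary 1.** *Let $K\ge3$, $\epsilon\le c\min\{\sigma,L\Delta/\sigma\}$ and $d\ge(NV)^C+C\log K$. The optimal streaming complexity of finding an $(\epsilon,\delta)$-solution with probability $2/3$ is*

$$\begin{cases}\tilde\Theta\Big(\dfrac{L\Delta\sigma}{\epsilon^3}+\dfrac{\Delta\sigma^2}{\epsilon^2(\delta+\epsilon^2/L)}\Big),&(d+K)\mathcal L\le M\le cKd,\\[3mm]\tilde\Theta\Big(\dfrac{L\Delta\sigma}{\epsilon^3}\Big),&M\ge Kd\mathcal L.\end{cases}$$

If $H<C$, the second term is dominated by the first, so Theorem 1 is not needed in that case.

Appendices A and B prove Theorem 1 using three ideas.

- **Keys.** Each of $K-2$ objectives contains a hidden linear term, its key. Linear terms cancel in gradient differences, so learning a key takes about $V$ samples.
- **Gates.** Every admissible path stays in a corridor with about $H$ gates and no Pareto stationary point before its end. Each gate requires one key. Which key it requires is hidden until the previous gate opens.
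- **Forgetting.** No state of $cKd$ bits gives fast access to more than a small fraction of the keys. Most gates therefore cost another $V$ samples.

## 6 Conclusion

Conflict-free optimization, the variance-reduced rate, and memory well below the size of the Jacobian cannot all be had together. Any two of them can. The exact price of small memory depends on how far an objective is allowed to rise.

The constants are not optimized, and the two memory regimes are separated by a squared logarithm. The small-memory range is nonempty once $\min\{K,d\}$ exceeds a constant multiple of $\mathcal L$. Our upper bounds assume constant smoothness and form a temporary Jacobian within each round. The lower bound uses reachability, and we do not claim it for the weaker requirement $F(x)\le F(x_0)$.

## References

- Anonymous. ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.
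- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization. *COLT*, 2023.
- A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- E. M. Chayti, A. Mirrokni, M. Jaggi. Geometry-aware multi-objective optimization. arXiv:2610.13773, 2026.
- L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning. *NeurIPS*, 2023.
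- X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- H. Fernando et al. Variance reduction can improve trade-off in multi-objective learning. *ICASSP*, 2024.
- M. Herbster, M. Warmuth. Tracking the best expert. *Mach. Learn.*, 1998.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- C. Huang, L. Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.
- B. Liu, Y. Feng, P. Stone, Q. Liu. FAMO: Fast adaptive multitask optimization. *NeurIPS*, 2023.
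- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
- R. Raz. Fast learning requires good memory. *FOCS*, 2016.
- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- S. Smale. Global analysis and economics I. In *Dynamical Systems*, 1973.
- M. Xu, P. Ju, J. Liu, H. Yang. PSMGD: Periodic stochastic multi-gradient descent for fast multi-objective optimization. arXiv:2412.10961, 2024.
- Q. Zhang, P. Xiao, S. Zou, K. Ji. MGDA converges under generalized smoothness, provably. arXiv:2405.19440, 2024.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

# Appendix

## A The Hard Instance

### A.1 Construction

Let $K'=K-2$, $m=\lfloor(d-1)/2\rfloor$ and $\tau=1/1440$. Write $x=(u,p,q)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, ignoring one coordinate if $d$ is even. Take $x_0=0$.

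An instance with $T\ge1$ gates is specified by:

- *keys* $b_1,\dots,b_{K'}\in\mathbb R^m$, together with $b_{K-1}=b_K=0$;
- *waypoints* $a_1,\dots,a_T\in\mathbb R^m$, together with $a_0=0$;
- *labels* $k_0,\dots,k_{T-1}\in[K']$.

Call the instance *regular* if $0.9\le\|b_k\|\le1.1$ for $k\le K'$, $|\langle b_j,b_k\rangle|\le\tau$ for $j\ne k$, and $\|a_i\|\le40$ for all $i$.

Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. With $i$ ranging over $0,\dots,T-1$, define

$$\begin{aligned}
h(u)&=-\int_0^uS(5T+1-s)\,ds,&\gamma(u)&=\sum_iS(u-5i-2)(a_{i+1}-a_i),\\
\beta_i(u)&=S(u-5i)\,S(5i+5-u),&\lambda_i(u)&=S(u-5i-1)\,S(5i+4-u),\\
\rho(x)&=\tfrac12\|p\|^2+\tfrac12\|q-\gamma(u)\|^2,&\chi_k(p)&=S(2-\langle b_k,p\rangle/\tau).
\end{aligned}$$

Thus $\chi_k=1$ when $\langle b_k,p\rangle\le\tau$, and $\chi_k=0$ when $\langle b_k,p\rangle\ge2\tau$. Define barriers

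$$E^k=60\,\chi_k(p)\sum_{i:k_i=k}\beta_i(u)\quad(k\le K'),\qquad E^{K-1}=0,\qquad E^K=8\,S(\rho-5)\sin^2(\pi u/2),$$

and a cutoff

$$\Gamma(x)=S(12-\rho)\Big(1-\sum_i\lambda_i(u)\,S(2\chi_{k_i}(p)-1)\Big).$$

The $\lambda_i$ have disjoint supports, so $0\le\Gamma\le1$. The objectives are

$$f^k(x)=h(u)+\tfrac12\|p\|^2-\langle b_k,p\rangle+\Gamma(x)\Big(\tfrac12\|q-\gamma(u)\|^2+E^k(x)\Big).\tag{1}$$

We repeatedly use that a nonnegative smooth function has zero gradient wherever it vanishes.

### A.2 Geometry of Regular Instances

**Lemma 1.** *Each $f^k$ is $L_0$-smooth for an absolute constant $L_0\ge1$. Moreover, $f^k(0)=0$ and $f^k\ge-7T$.*

*Proof.* The first three terms of (1) have bounded Hessians, and the last vanishes for $\rho\ge12$. On $\{\rho\le12\}$, the functions $\|p\|^2$, $\|q-\gamma(u)\|^2$, $\chi_k$, $\beta_i$ and $\lambda_i$ are bounded by absolute constants, as are the norms of their first two derivatives. At most two indices $i$ contribute near any point. The product and chain rules now bound the Hessian.

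The value at $0$ is immediate. Finally, $h\ge-5T-1$, $\frac12\|p\|^2-\langle b_k,p\rangle\ge-1$, and the last term of (1) is nonnegative. □

Define the open *corridor*

$$\Omega=\{x:\rho(x)<10,\ \text{and }\chi_{k_i}(p)<\tfrac12\text{ whenever }u\in[5i+1,5i+4]\}.$$

It contains $0$. On its closure $\Gamma=1$, and so

$$f^k=h(u)+\rho-\langle b_k,p\rangle+E^k.\tag{2}$$

**Lemma 2.** *Every $1$-reachable point lies in $\Omega$.*

*Proof.* Suppose a path as in Definition 3, with $\delta=1$, first leaves $\Omega$ at time $t_1$. Up to that time, (2) holds and $\rho\le10$. Note that $h$ is nonincreasing and $1$-Lipschitz.

*Case 1: $\rho=10$ at $t_1$.* Let $t_0$ be the last earlier time with $\rho=6$. Since $f^{K-1}=h+\rho$ rises by at most $1$, we have $u(t_1)\ge u(t_0)+3$. Hence there are times $s<s'$ in $[t_0,t_1]$ at which $u(s)$ is an even integer and $u(s')=u(s)+1$. At both times $6\le\rho\le10$. So $f^K$ rises by at least $-1-4+8>1$, a contradiction.

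*Case 2: $u\in[5i+1,5i+4]$ and $\chi_{k_i}\ge1/2$ at $t_1$.* Here $E^{k_i}\ge30$. At some earlier time $u=5i$, where $E^{k_i}=0$. Throughout, $|\langle b_{k_i},p\rangle|\le1.1\sqrt{20}<5$. So $f^{k_i}$ rises by at least $-4-10-10+30>1$, again a contradiction. □

**Lemma 3.** *If $x\in\Omega$ and $u\le5T$, then $\psi(x)>\epsilon_0:=10^{-3}$.*

*Proof.* It suffices to find $X$ with $\|X\|\le425$ and $\partial_Xf^j(x)\le-1/2$ for all $j$. Let $k=k_i$ if $u\in[5i,5i+5)$, and let $k=1$ if there is no such $i$. Among the barriers, only $E^k$ and $E^K$ can have nonzero gradient at $x$.

*Case 1: $\rho\ge5$.* Take $X=(0,\,b_k-p,\,\gamma(u)-q)$, so that $\|X\|\le6$. Then $\partial_X\rho=\langle b_k,p\rangle-2\rho<0$, which gives $\partial_XE^K\le0$. Wherever $\nabla\chi_k\ne0$, we have $\langle b_k,b_k-p\rangle\ge0.81-2\tau>0$, which gives $\partial_XE^k\le0$. By (2),

$$\partial_Xf^j\le-2\rho+2.2\sqrt{2\rho}+\tau\le-3.$$

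*Case 2: $\rho<5$.* Now $E^K$ vanishes near $x$. Take $X=(1,\,\alpha b_k,\,\gamma'(u))$. Then $\partial_Xh=-1$ and $\partial_X\rho=\alpha\langle b_k,p\rangle$.

If $\langle b_k,p\rangle\ge2\tau$, then $\nabla E^k=0$, and $\alpha=0$ gives $\partial_Xf^j=-1$ for all $j$. Otherwise take $\alpha=240$. For $j\ne k$,

$$\partial_Xf^j\le-1+3\tau\alpha=-\tfrac12.$$

Since $\beta_i'\le2$ and $\partial_X\chi_k\le0$, we also have

$$\partial_Xf^k\le-1+2\tau\alpha-0.81\alpha+120<-\tfrac12.$$

For either choice of $\alpha$, $\|X\|\le1+264+160=425$. □

Lemmas 2 and 3 show that

$$\text{every }(\epsilon_0,1)\text{-solution has }u>5T\text{ and }\Gamma=1.\tag{3}$$

## B Proof of the Memory Lower Bound

### B.1 The Random Instance

Draw independently $b_k\sim\mathcal N(0,I/m)$, $a_i\sim\mathcal N(0,400I/m)$ and uniform labels $k_i$. A sample is a tuple $\xi=(\xi_1,\dots,\xi_{K'})$, with $\xi_{K-1}=\xi_K=0$. Obtain $f^k(x;\xi)$ from (1) by replacing the linear term $-\langle b_k,p\rangle$ with $-\langle\xi_k,p\rangle$. The functions $\chi_k$ are unchanged.

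Let all $g_k^j\sim\mathcal N(0,I/m)$ be independent.

- **Streaming.** For a noise level $\nu\ge0$, the $j$-th sample is $\xi^j_k=b_k+\nu g^j_k$. The gradient variance is at most $\nu^2$. Put $n_0=\lfloor\tau^2\nu^2/400\rfloor$.
- **Finite sum.** Put $\nu=20n/\tau$ and $\xi_k^j=b_k+\nu\big(g_k^j-\frac1n\sum_{l=1}^ng_k^l\big)$ for $j\in[n]$. These examples average exactly to $b_k$. Put $n_0=\lfloor n/2\rfloor$.

Let $T\ge2$ and $Q=\lfloor T(n_0+1)/2\rfloor$. Assume $m\ge C\log(KQ)$ and $M\le cKd$. By Gaussian concentration, the instance is regular with probability at least $15/16$.

Fix an algorithm and condition on its random string. Force it to halt before it exceeds $Q$ queries, whatever answers it receives. It then has at most $(Q+1)2^M$ configurations.

### B.2 Gates Open in Order

The *masked answer* at a point is the answer obtained by deleting the $\Gamma$-term from the sample functions. It equals the true answer wherever $\Gamma=0$.

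For the analysis, maintain a *level* $\ell$, initially $0$. A round at level $\ell$ *opens gate $\ell$* if one of its query points has $5\ell+2<u\le5\ell+3$ and $\Gamma>0$. After such a round, the level increases by one. We stop observing at level $T$. In the streaming model, each level reads from its own independent tape of samples, which does not change the law of the run.

Say that $p$ *presents key $k$* if $\|p\|\le5$ and $\langle b_k,p\rangle>\tau$. Since $\lambda_\ell=1$ on $[5\ell+2,5\ell+3]$, a point that opens gate $\ell$ must present key $k_\ell$.

We use two modified oracles.

- The *censored oracle*, at level $\ell$, answers truthfully for $u\le5\ell+3$ and masks all other answers.
- The *$\ell$-blind oracle* answers truthfully for $u\le5\ell+2$ and masks all other answers.

At level $\ell$, they give the same answers in every round before the one that opens gate $\ell$. Call the censored run *lucky* if, at some level $\ell<T$, it queries or outputs a point with $u>5\ell+3$ and $\Gamma>0$.

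**Lemma 4.** *The censored run is lucky with probability at most $1/16$.*

*Proof.* Fix $\ell<T$. Consider the run that is censored until it reaches level $\ell$ and is $\ell$-blind from then on. It is independent of $a_{\ell+1},\dots,a_T$. Its at most $2Q+1$ points include all those that the censored run submits at level $\ell$.

For fixed $u>5\ell+3$, the vector $\gamma(u)$ is a convex combination of at most two of those waypoints. It is therefore Gaussian with covariance $s^2I/m$, where $s^2\ge200$. Moreover, $\Gamma>0$ requires $\|q-\gamma(u)\|<5$. Multiplying the volume of this ball by the largest Gaussian density bounds the probability by

$$(50\pi e/m)^{m/2}(400\pi/m)^{-m/2}=(e/8)^{m/2}\le e^{-m/2}.$$

A union bound gives $T(2Q+1)e^{-m/2}\le1/16$. □

If the censored run is not lucky, it coincides with the true run. By (3), success on a regular instance therefore implies that the censored run is lucky or opens all $T$ gates.

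### B.3 Few Keys Can Be Guessed

**Lemma 5.** *Let $b_k\sim\mathcal N(\bar b_k,s^2I/m)$ be independent for $k\in[K']$, with $s\le1$ and $\|\bar b_k\|\le\tau/10$. A deterministic procedure adaptively submits at most $R\le e^{\tau^2m/400}$ vectors. It is told $(k,b_k)$ when it first presents key $k$. Then it presents at least $K'/32$ distinct keys with probability at most $2^{K'}e^{-K'\tau^2m/12800}$.*

*Proof.* Fix a set $I\subseteq[K']$ and times $(t_k)_{k\in I}\in[R]^I$. Simulate the procedure by revealing each key $k\in I$ after submission $t_k$, and revealing nothing else. The simulated submission $p_t$ depends only on keys with $t_k<t$.

Suppose the real procedure presents exactly the keys in $I$, for the first time at these times. Then it agrees with the simulation, and for each $k\in I$,

$$\|p_{t_k}\|\le5\quad\text{and}\quad\langle b_k-\bar b_k,p_{t_k}\rangle>\tau/2.$$

Expose the keys of $I$ in order of $t_k$. Each of these events has conditional probability at most $e^{-\tau^2m/200}$, by the Gaussian tail bound. Summing over times and sets gives

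$$\sum_{|I|\ge K'/32}\big(Re^{-\tau^2m/200}\big)^{|I|}\le2^{K'}e^{-K'\tau^2m/12800}.\qquad\square$$

### B.4 Most Gates Are Expensive

Call gate $i$ *fast* if the censored run opens it using at most $n_0$ queries at level $i$.

**Lemma 6.** *Each gate is fast with probability at most $1/8$.*

*Proof.* Assume $n_0\ge1$, since otherwise no gate is fast. Fix $i$.

For a configuration $\mathsf s$ and $k\in[K']$, define *trial $(\mathsf s,k)$* as follows. Replace the label $k_i$ by $k$, and run the algorithm from $\mathsf s$ against the $i$-blind oracle. Stop before any round that would take the trial above $n_0$ queries. In the streaming model, every trial reads tape $i$ from its beginning.

The trial *wins* if one of its query points presents key $k$. Call $\mathsf s$ *rich* if at least $K'/16$ of its trials win.

*Step 1: simulating trials.* The sample functions depend on the keys only through the sample and the functions $\chi_k$. Suppose $p$ does not present key $k$. Then either $\|p\|>5$, so that $\Gamma$ vanishes nearby, or $\chi_k(p)=1$ and $\nabla\chi_k(p)=0$. Hence every answer can be computed from its sample, the waypoints, the labels, and the keys that the query presents.

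Condition on the waypoints and on $k_0,\dots,k_{i-1}$, which are independent of the keys and samples. Given the samples they use, all $K'$ trials from a fixed $\mathsf s$ can be run by one procedure as in Lemma 5, with $R=2n_0K'$.

*Step 2: rich configurations in the streaming model.* Condition also on the first $n_0$ samples of tape $i$. The keys remain independent isotropic Gaussians, with covariance at most $I/m$. The posterior mean of each key has law $\mathcal N(0,\alpha I/m)$, where $\alpha\le n_0/\nu^2\le\tau^2/400$.

Except with probability $K'e^{-m/2}$, all posterior means therefore have norm at most $\tau/10$. This event does not depend on $\mathsf s$. Lemma 5 and a union bound over configurations give

$$\Pr(\text{some configuration is rich})\le K'e^{-m/2}+(Q+1)2^{M+K'}e^{-K'\tau^2m/12800}.\tag{4}$$

*Step 3: rich configurations in the finite-sum model.* Each trial avoids at least half of the examples. If $\mathsf s$ is rich, some example $j$ is therefore avoided by at least $K'/32$ winning trials.

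Fix $j$ and condition on the other $n-1$ examples. In each coordinate, their noise has covariance $\frac{\nu^2}m(I-\mathbf 1\mathbf 1^\top/n)$ on $\mathbb R^{n-1}$. The vector $\mathbf 1$ is an eigenvector with eigenvalue $\nu^2/(mn)$. So these observations add precision $mn(n-1)/\nu^2$ to the prior precision $m$. The description in Step 2 then holds with $\alpha\le n^2/\nu^2=\tau^2/400$.

Apply Lemma 5 to the procedure that abandons a trial whenever it requests example $j$. A union bound over $j$ gives (4) with its right side multiplied by $n$.

*Step 4: the next label is unpredictable.* In both models, the probability that some configuration is rich is at most $1/16$, because $K'\ge K/3$, $M\le cKd$ and $m\ge C\log(KQ)$.

Let $\mathsf s_i$ be the configuration at which the censored run reaches level $i$, if it does. The run up to that point, and the outcomes of all trials, are jointly independent of $k_i$. If gate $i$ is fast, then trial $(\mathsf s_i,k_i)$ wins. When no configuration is rich, this has conditional probability at most $1/16$. Adding the two bounds proves the lemma. □

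### B.5 Proof of Theorem 1

An opened gate that is not fast costs at least $n_0+1$ queries. Opening all $T$ gates within $Q$ queries therefore requires at least $T/2$ fast gates. By Lemma 6 and Markov's inequality, this has probability at most $1/4$. With Lemma 4,

$$\Pr(\text{the instance is regular and the algorithm succeeds})\le\tfrac5{16}<\tfrac12\cdot\tfrac{15}{16}.$$

This bound survives averaging over the random string. Hence, on some regular instance, the algorithm finds an $(\epsilon_0,1)$-solution with probability less than $1/2$.

It remains to rescale. Put

$$A=\max\Big\{\delta,\frac{L_0\epsilon^2}{\epsilon_0^2L}\Big\},\qquad\kappa=\frac{A\epsilon_0}{\epsilon},\qquad T=\Big\lfloor\frac{\Delta}{7A}\Big\rfloor,$$

and use the sample functions $Af^k(x/\kappa;\xi)$. By Lemma 1, they are $L$-smooth and the objectives satisfy Assumption 1. An $(\epsilon,\delta)$-solution rescales to an $(\epsilon_0,1)$-solution. In the streaming model, $\nu=\epsilon_0\sigma/\epsilon$ gives Assumption 2.

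Since $H\ge C$, we have $T\ge2$ and $T=\Theta(H)$. Also, $n_0+1$ is $\Theta(V)$ in the streaming model and $\Theta(n)$ in the finite-sum model. Thus $Q$ is $\Theta(HV)$ or $\Theta(Hn)$, respectively. The hypothesis on $d$ supplies the required bound on $m$. □

## C Proof of the Upper Bounds

Rescale so that $\epsilon=L=1$ and $x_0=0$. The gaps are then at most $N$ and the variances at most $V$. Set

$$r=\tfrac1{16},\qquad T=\lceil64N\rceil+1,\qquad J=\max\{1,\lceil\log_2\sqrt V\rceil\},\qquad G=\sqrt{2N}+rT.$$

During $T$ steps of length at most $r$, every objective gradient has norm at most $G$. Let $\mathcal S$ consist of the points of $\frac{r^2}{G\sqrt d}\mathbb Z^d$ with norm at most $r$. Scaling the MGDA direction to length $r$ and rounding toward zero shows that

$$\psi(x_t)>1\quad\Longrightarrow\quad\min_{s\in\mathcal S}\max_k\langle\nabla f^k(x_t),s\rangle<-15r^2.\tag{5}$$

Each iteration below is one round. If an algorithm would exceed $T$ iterations or its stated query budget, it halts.

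### C.1 Dyadic Gradient Tracking

We use the following standard estimator (Hsu and Sabato, 2016). The mean of a random vector with total variance at most $v$ can be estimated within distance $a$, with failure probability $\theta'$, from $O((1+v/a^2)\log(2/\theta'))$ independent copies. One forms group averages and selects one that lies within $2a/3$ of a majority of them.

Take $\theta'=\theta/(2T(K+1))$. With probability at least $1-\theta/2$, all uses of this estimator below succeed.

Call $t$ a *root* if $2^J$ divides $t$. Otherwise its *parent* $t^-$ is $t$ minus the largest power of two dividing $t$. Put $\omega_t=\|w_t-w_{t^-}\|_1$, with $\omega_t=0$ at roots.

At a root, estimate $\nabla F(x_t)w_t$ directly. At other times, add to $v_{t^-}$ an estimate of the mean of

$$\nabla F(x_t;\xi)w_t-\nabla F(x_{t^-};\xi)w_{t^-}.\tag{6}$$

Use accuracy $r/(2J+2)$ in both cases. Project the result onto the ball of radius $G$, and round with error at most $r/(2J+2)$. This defines $v_t$.

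**Lemma 7.** *When the mean estimates succeed, $\|v_t-\nabla F(x_t)w_t\|\le r$ for all $t$. At most $J+1$ past iterations need to be stored. The number of queries is*

$$\tilde O\Big(N\sqrt V+V+V\sum_t\omega_t^2\Big).$$

*Proof.* Each update adds at most $r/(J+1)$ to the error of its parent. The ancestors of $t$, including $t$, are $2^l\lfloor t/2^l\rfloor$ for $0\le l\le J$. This gives the error bound. Every proper ancestor of $t+1$ is an ancestor of $t$, which gives the storage bound.

By Minkowski's inequality, (6) has standard deviation at most $r(t-t^-)+\sqrt V\omega_t$. Over non-roots,

$$\sum_{t\le T}(t-t^-)^2\le\sum_{j<J}(T/2^j)4^j\le T2^J.$$

There are at most $1+T/2^J$ roots, and each costs $\tilde O(V)$. Since $2^J=\Theta(\sqrt V)$, the query bound follows. □

### C.2 Proof of Theorem 2(a)

Run the tracker for each of the $K$ vertices of $\mathcal W$, sharing samples among them. The weights are constant, so all $\omega_t=0$. This gives vectors $v_t^k$ within $r$ of $\nabla f^k(x_t)$.

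Let $s_t$ minimize $\max_k\langle v_t^k,s\rangle$ over $\mathcal S$. Stop if the minimum is at least $-13r^2$, and otherwise move by $s_t$.

By (5), stopping implies $\psi(x_t)\le1$. If a step is taken, then for all $k$ and $\alpha\in[0,1]$,

$$\langle\nabla f^k(x_t+\alpha s_t),s_t\rangle\le-13r^2+r^2+r^2=-11r^2.$$

Every objective therefore decreases along the whole polygonal path, and the algorithm stops in fewer than $T$ steps. It stores $O(JKd)$ numbers of $O(\log(2dNV))$ bits each. Lemma 7 gives the query bound.

For finite sums, replace $V$ by $n$, compute gradients exactly at roots, and sample uniformly elsewhere. No variance bound is needed, because the weights are constant.

We also record a *memoryless variant*, which treats every iteration as a root and stores only $x_t$ and $t$. It finds a $(1,0)$-solution with $\tilde O(NV)$ streaming queries, or with $O(nN)$ finite-sum queries.

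### C.3 Proof of Theorem 2(b)

**Parameters.** Set

$$D=\min\{\delta,N\},\qquad\eta=\frac{r^2}{J+5},\qquad\Lambda=\log\frac{4KT^2}{\eta\theta},\qquad\mu=\frac{D}{(4J+8)\Lambda}.$$

If $\mu<1$, then $N=\tilde O(1+H)$, and the memoryless variant already meets the claimed bound. From now on assume $\mu\ge1$ and run Algorithm 1.

Let $\Phi(z)=\mu\log\sum_ke^{z_k/\mu}$ and $A_t=\nabla F(x_t)$. Write $z_t$ for the value of $z^0$ at the start of iteration $t$, so that $w_t=\nabla\Phi(z_t)$.

Trim replaces each difference $z_k-\max_jz_j$ by its maximum with $-\mu\Lambda$, and then rounds it up to a multiple of $\eta$. Since $\mu Ke^{-\Lambda}\le\eta$,

$$\operatorname{Trim}(z)\ge z,\qquad\Phi(\operatorname{Trim}(z))\le\Phi(z)+2\eta.\tag{7}$$

Only coordinate differences within a register affect the iterates, so only these are stored. Together with Lemma 7, this gives a memory bound of $(d+K)\mathcal L$ bits.

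**Estimators.** Obtain $v_t$ from Lemma 7. Obtain $\hat A_t$ by estimating each column of $A_t$ within $\sqrt\mu$, using $\tilde O(1+V/\mu)$ shared samples.

To form $\hat g_t$, use another $B=\lceil1+V/\mu\rceil$ samples at $x_t$. Let $c_k=(\hat A_t^\top s_t)_k$, and let $\phi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$ be Catoni's influence function. Define

$$\hat g_{t,k}=c_k+\mu\sum_{l=1}^B\phi\Big(\frac{\langle\nabla f^k(x_t;\xi_l),s_t\rangle-c_k}{B\mu}\Big).$$

**Step 1: descent.** For $w\in\mathcal W$ and $s\in\mathcal S$, the estimator accuracies give

$$|\langle v_t+\hat A_t(w-w_t)-A_tw,s\rangle|\le r^2+r\sqrt\mu\,\|w-w_t\|_1\le2r^2+\tfrac\mu4\|w-w_t\|_1^2.\tag{8}$$

Hence $P_t(s)\le\max_k\langle\nabla f^k(x_t),s\rangle+2r^2$. By (5), the algorithm stops only when $\psi(x_t)\le1$.

If it takes a step, then the variational formula for $\Phi$, Pinsker's inequality and (8) give

$$\begin{aligned}\Phi(z_t+A_t^\top s_t)-\Phi(z_t)&=\max_{w\in\mathcal W}\{\langle A_tw,s_t\rangle-\mu\operatorname{KL}(w\|w_t)\}\\&\le P_t(s_t)+2r^2\le-11r^2.\end{aligned}\tag{9}$$

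**Step 2: noise in the scores.** Put

$$\zeta_t=\hat g_t-A_t^\top s_t,\qquad\bar\zeta_t=\Phi(z_t+\hat g_t)-\Phi(z_t+A_t^\top s_t).$$

Set both to zero once the algorithm has stopped or a mean estimate has failed.

Condition on everything before the last $B$ samples of iteration $t$. We have $e^{\pm\phi(y)}\le1\pm y+y^2/2$. Also, $\langle\nabla f^k(x_t;\xi),s_t\rangle-c_k$ has second moment at most $r^2(V+\mu)$. Therefore

$$\mathbb E\,e^{\pm\zeta_{t,k}/\mu}\le\exp\frac{r^2(V+\mu)}{2B\mu^2}\le e^{r^2/\mu}.$$

The quantity $e^{\bar\zeta_t/\mu}$ is a convex combination of the $e^{\zeta_{t,k}/\mu}$, with coefficients fixed by the conditioning. So it satisfies the same bound.

Apply Markov's inequality and a union bound over intervals and objectives. Except with probability $(K+1)T^2e^{-\Lambda}\le\theta/2$, for all $a<b\le T$ and all $k$,

$$\max\Big\{\sum_{t=a}^{b-1}\bar\zeta_t,\ -\sum_{t=a}^{b-1}\zeta_{t,k}\Big\}\le r^2(b-a)+\mu\Lambda.\tag{10}$$

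From now on, assume that (10) holds and that all mean estimates succeed. This has probability at least $1-\theta$.

**Step 3: averaging pays for weight changes.** Let $\Psi_t=\sum_{l=0}^J\Phi(z^l)$ and $y_t=\sum_{l=0}^Jz^l$, evaluated at the start of iteration $t$.

Consider the averaging that produces $z_t$. Let $\bar z$ be the average and $\bar w=\nabla\Phi(\bar z)$. Before trimming, the potential falls by

$$\sum_{l=0}^j\big(\Phi(z^l)-\Phi(\bar z)\big)=\mu\sum_{l=0}^j\operatorname{KL}\big(\bar w\,\|\,\nabla\Phi(z^l)\big)\ge0.$$

If $t$ is not a root, register $z^j$ was last set at time $t^-$ and equals $z_{t^-}$. By Pinsker's inequality, the fall is then at least $\frac\mu2\|\bar w-w_{t^-}\|_1^2$.

By (7), $w_t\ge e^{-2\eta/\mu}\bar w$ coordinatewise, so $\|w_t-\bar w\|_1\le4\eta/\mu$. Distances in $\mathcal W$ are at most $2$, so the fall is at least $\frac\mu2\omega_t^2-8\eta$. Trimming adds back at most $2(J+1)\eta$. Since $8\eta+2(J+1)\eta=2r^2$, combining these bounds with (9) yields

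$$\Psi_{t+1}-\Psi_t\le-9r^2+\bar\zeta_t-\tfrac\mu2\omega_{t+1}^2.\tag{11}$$

**Step 4: conclusion.** Averaging preserves the sum of the registers, and trimming can only raise it. Thus $y_{t+1}\ge y_t+\hat g_t$. The coordinates of each register differ by at most $\mu\Lambda$, and $\log K\le\Lambda$. Hence

$$\Psi_t-2(J+1)\mu\Lambda\le y_{t,k}\le\Psi_t.$$

Smoothness gives $f^k(x_{t+1})-f^k(x_t)\le\hat g_{t,k}-\zeta_{t,k}+r^2/2$. Sum this inequality and apply (10) and (11), recalling that $(2J+4)\mu\Lambda=D/2$. For all iterates $x_a,x_b$ with $a<b$, and all $k$,

$$f^k(x_b)-f^k(x_a)\le\frac D2-6r^2(b-a)-\frac\mu2\sum_{t=a+1}^b\omega_t^2.\tag{12}$$

This inequality gives the three remaining claims.

- **Reachability.** On each segment, $f^k$ is within $r^2/8$ of its linear interpolation. By (12), no objective rises by more than $D/2+r^2/4\le\delta$ along the polygonal path.
- **Termination.** For $a=0$, the left side of (12) is at least $-N$. Hence $b\le64N<T$, so the algorithm stops at a $(1,\delta)$-solution.
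- **Queries.** The same comparison gives $\sum_t\omega_t^2\le3N/\mu$. By Lemma 7 and the batch sizes above, the total is $\tilde O(N\sqrt V+V+NV/\mu)$. Finally, $N/\mu=\tilde O(N/D)=\tilde O(1+H)$.

This proves Theorem 2(b). □
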